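# Best and Worst Sample Orders for the Generalized Fuzzy CMAC: The Determinant Bound Is Sharp on Large Random Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Baldwin and Martin showed that cyclic learning of a generalized fuzzy CMAC converges if $0<\eta h(x)<2$ at every training input. Here $\eta$ is the learning rate and $h(x)$ is the squared length of the vector of normalized firing strengths. We determine how far this condition can be relaxed for a fixed network and a large random training set. The firing strengths are assumed continuous, and smooth and nonconstant on some ball. The input distribution must dominate a multiple of the uniform one. Put $\Lambda=\mathbb E\log|1-\eta h|$. For all but countably many $\eta>2/\max h$, almost surely for all large training sets, some order of the samples diverges, some order converges if $\Lambda<0$, and no order converges if $\Lambda>0$. When $\eta h$ takes values on both sides of 2, we also find the exact exponents of the best and worst orders. For triangular membership functions, the product operation and uniform inputs, the bound 2 improves to about 3.14 for one input and to $(1.50\ldots+o(1))^N$ for $N$ inputs, and no further.

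**Key words:** fuzzy CMAC, learning convergence, learning rate, sample order, matrix products.

The CMAC of Albus [1] learns a mapping by correcting a few weights after each sample. Its convergence under repeated presentation of a training set was studied in [2,3]. Every input activates equally many cells with equal strength, and cyclic learning of noiseless samples converges exactly when the normalized learning rate lies in $(0,2)$ [2].

Wang, Baldwin and Martin [4] extended the analysis to a fuzzy CMAC built from an arbitrary &-operation. In this network the squared length $h(x)$ of the activation vector varies with the input. Their Theorem 9 asks that $\eta h(x)<2$ at every sample, so that no single correction amplifies an error. The most sharply activated sample therefore limits the learning rate for all the others.

Three kinds of earlier results bear on whether this restriction is needed.

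(1) Kahan's determinant argument [5] gives a necessary condition: the geometric mean of $|1-\eta h|$ over the samples must be less than 1. For constant $h$ this agrees with the condition of [4]. Otherwise the two can be far apart.

(2) For independently drawn samples there are mean-square stability thresholds [6,7], and almost sure stability can persist beyond them [8].

(3) The effect of the sample order on the error of constant-step gradient methods is studied in [9,10]. Those works do not determine which rates a good order can make stable.

This paper shows that both classical conditions are sharp on large random training sets, under the assumptions of Section 1 and apart from borderline rates and countably many exceptional ones. The condition of [4] decides whether *every* order converges. The determinant condition decides whether *some* order converges. The main result is Theorem 7.

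The convergent orders cancel expansion by turning expanded directions into contracted ones. That idea is known from stabilization by noise [11], from the Mañé–Bochi argument [12], and from the study of the lower spectral radius [13]. There the rotations are supplied by perturbing the system. Here nothing may be perturbed or added, and each sample must be used exactly once per cycle. Our main task is to build sufficiently exact rotations from the training samples themselves.

## 1 The Learning Rule and Two Elementary Bounds

Let the input space be $X=[0,1]^N$, and let the network have $d$ weights. Denote by $w(x)\in\mathbb R^d$ the vector of selected generalized fuzzy basis functions, divided by their sum. Its entries are nonnegative and add up to 1, and the output for weights $v$ is $w(x)^Tv$. On the sample $(x_s,Y_s)$, the rule of [4] is

$$v\leftarrow v+\eta\,\bigl(Y_s-w(x_s)^Tv\bigr)\,w(x_s),\tag{1}$$

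where $\eta>0$ is written $\alpha/M$ in [4]. Put

$$h(x)=\|w(x)\|^2,\qquad q(x)=1-\eta h(x),\qquad E(x)=I-\eta\,w(x)w(x)^T .$$

The symmetric matrix $E(x)$ multiplies $w(x)$ by $q(x)$ and fixes its orthogonal complement. Norms are Euclidean or spectral, and $|\cdot|$ applied to a set denotes Lebesgue measure.

We make three assumptions.

**(A1)** $w$ is continuous on $X$, and its values span $\mathbb R^d$.

**(A2)** On some open ball in $X$, $w$ is continuously differentiable and not constant.

**(A3)** The inputs $x_1,x_2,\ldots$ are independent with a common law $\mu$, and $\mu(S)\ge c_0|S|$ for some $c_0>0$ and all Borel sets $S\subset X$. The training set consists of the first $n$ samples.

**Remark 1.** The spanning assumption loses nothing, since (1) never changes the component of $v$ orthogonal to the span. Assumption (A2) implies $d\ge2$. No algebraic property of the &-operation will be used.

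**Definition 1.** An *order* is a permutation $\pi$ of the $n$ samples, repeated in every cycle. Its cycle matrix is

$$G_\pi=E(x_{\pi(n)})\cdots E(x_{\pi(1)}).$$

The order *converges* if the spectral radius satisfies $\rho(G_\pi)<1$, and it *diverges* if $\rho(G_\pi)>1$.

In a convergent order, the weights approach a limit cycle for all targets and initial weights. In a divergent order, whatever the targets, the weights are unbounded for all initial values outside a proper affine subspace.

**Definition 2.** The rate $\eta$ is *regular* if neither $\{\eta h=1\}$ nor $\{\eta h=2\}$ has an interior point.

All but countably many rates are regular. Define

$$\Lambda(\eta)=\int\log|q|\,d\mu\in[-\infty,\infty),\qquad \Lambda_+(\eta)=\int\log\max(1,|q|)\,d\mu .$$

**Theorem 1.** *Under (A1)–(A3), almost surely,*

$$\liminf_{n\to\infty}\frac1n\log\min_\pi\rho(G_\pi)\ge\frac{\Lambda(\eta)}d,\qquad \limsup_{n\to\infty}\frac1n\log\max_\pi\rho(G_\pi)\le\Lambda_+(\eta).$$

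*Proof.* We have $\det E(x)=q(x)$ and $\|E(x)\|=\max(1,|q(x)|)$. Hence

$$\prod_s|q(x_s)|^{1/d}\le\rho(G_\pi)\le\prod_s\max(1,|q(x_s)|).$$

Apply the strong law of large numbers. ∎

**Remark 2.** For a general training set, the determinant condition is not sufficient. Take bilinear interpolation on the unit square and $\eta=4$. Let the samples be $k\ge1$ copies of a corner, where $w=(1,0,0,0)^T$, and at least one copy of the centre, where $w=\frac14(1,1,1,1)^T$. Then $\det G_\pi=0$.

The plane spanned by these two vectors is invariant. On it, the centre acts as $zz^T$ with $z=(3,-1,-1,-1)^T/\sqrt{12}$. Consequently $G_\pi$ has the eigenvalue

$$\prod_j\Bigl(\tfrac34(-3)^{k_j}+\tfrac14\Bigr),$$

where the $k_j$ count the corners between cyclically successive centres. The $j$th factor has modulus at least $2^{k_j}$. Thus $\rho(G_\pi)\ge2^k$ in every order.

## 2 Condition of Convergence in the Best and Worst Orders

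In Theorems 2–6 we assume (A1)–(A3), and we assume that $\eta$ is regular with

$$2/h_{\max}<\eta<2/h_{\min},\tag{2}$$

where $h_{\max}$ and $h_{\min}$ are the extreme values of $h$ on $X$. We work on the event, of probability one, that the empirical measures of the inputs converge weakly to $\mu$.

A *word* is a finite sequence of points of $X$, called its letters. Its *product* is the product of the corresponding matrices $E(x)$. Put $B=\max_x\|E(x)\|$, so that $B\ge1$.

**Theorem 2.** *The invertible products of words with letters in the interior of $X$ are dense in $GL(d,\mathbb R)$.*

*Proof.* Let $\Gamma$ be the closure of these products in $GL(d,\mathbb R)$. It is a semigroup, and it contains every invertible $E(x)$. For a unit vector $u$, write $D_u(t)=I+(t-1)uu^T$.

By (2), the sets $\{\eta h<2\}$ and $\{\eta h>2\}$ are nonempty. By regularity their closures cover $X$. Since $X$ is connected, the closures share a point $x^0$, and $q(x^0)=-1$. Let $u=w(x^0)/\|w(x^0)\|$.

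Take points $x^j\to x^0$ with $q(x^j)^2<1$. Since $q(x^j)^2\to1$, for any $t\in(0,1)$ there are positive integers $k_j$ with $q(x^j)^{2k_j}\to t$. Then $E(x^j)^{2k_j}\to D_u(t)$. Approaching $x^0$ from the other set gives every $t>1$. Also $E(x^0)=D_u(-1)$. Therefore $D_u(t)\in\Gamma$ for all $t\ne0$.

Let $H=\{A\in\Gamma:A^{-1}\in\Gamma\}$. This is a closed subgroup, and we denote its Lie algebra by $\mathfrak h$. For a subspace $V$, let $GL(V)$ act as the identity on $V^\perp$. We have shown that $GL(\mathbb Ru)\subset H$. Choose $V\ni u$ of largest dimension with $GL(V)\subset H$, and suppose that $V\neq\mathbb R^d$.

The angle between $w(x)$ and $V$ is continuous in $x$. It vanishes at $x^0$, and it is positive somewhere by (A1). So it lies in $(0,\pi/4)$ on a nonempty open set. By regularity, this set contains a point $x$ with $q=q(x)\ne0$. Write

$$w(x)/\|w(x)\|=f\cos\vartheta+g\sin\vartheta,\qquad 0<\vartheta<\pi/4,$$

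with unit vectors $f\in V$ and $g\perp V$. The matrices $E=E(x)$ and $D_f(t)$ fix the orthogonal complement of the plane spanned by $f$ and $g$. On that plane,

$$E=\begin{pmatrix}e_{11}&e_{12}\\ e_{12}&e_{22}\end{pmatrix},\qquad e_{12}\ne0,\quad e_{11}\ne e_{22}.$$

On the same plane, $D_f(t)\,E\,D_f(t')\,E$ has determinant $tt'q^2$ and trace

$$tt'e_{11}^2+(t+t')e_{12}^2+e_{22}^2 .$$

Set $tt'=-q^{-2}$. Because this product is negative, $t+t'$ can take any real value, and we choose it to make the trace zero. The resulting matrix squares to $I$. Hence $E^{-1}\in\Gamma$, that is, $E\in H$.

Since $ff^T\in\mathfrak h$, it follows that $\mathfrak h$ contains

$$Eff^TE^{-1}=\frac1q\begin{pmatrix}e_{11}e_{22}&-e_{11}e_{12}\\ e_{12}e_{22}&-e_{12}^2\end{pmatrix}$$

and its transpose $E^{-1}ff^TE$. Bracketing with $ff^T$ acts as $+1$ on $fg^T$, as $-1$ on $gf^T$, and as $0$ on the diagonal. So each off-diagonal component of these two matrices lies in $\mathfrak h$. As $e_{11}$ and $e_{22}$ are not both zero, we obtain $fg^T,gf^T\in\mathfrak h$.

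Together with $\mathfrak{gl}(V)$, these matrices generate $\mathfrak{gl}(V+\mathbb Rg)$. Since $H$ also contains $D_f(-1)$, it contains $GL(V+\mathbb Rg)$. This contradicts the choice of $V$. ∎

Density alone is not enough. A more accurate approximation may need longer words or rarer letters, and the supply of samples is limited. The next theorem gives exact products of bounded length, even after any sufficiently small part of the input space is removed.

**Theorem 3.** *There are $r\in\mathbb N$ and $\beta>0$ with the following property. Let $F\subset X$ be closed with $|X\setminus F|<\beta$, and let $Q$ be orthogonal. Then some word of at most $r$ letters, all in $F$, has product $\lambda Q$ for a scalar $\lambda$ with $|\lambda|\le B^r$.*

*Proof.* We work in the group $\mathcal G=GL(d,\mathbb R)/\mathbb R^*$ and write $[A]$ for the class of $A$. This group has dimension $p=d^2-1$ and a simple Lie algebra. Its Haar measure is invariant under translations and inversion.

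By (A2) and regularity, there are a point $x^*$ in the ball of (A2) and a coordinate $i$ with $\partial_iw(x^*)\ne0$ and $q(x^*)\ne0$. At this point,

$$\partial_iE=-\eta\,(\partial_iw\,w^T+w\,\partial_iw^T)\ne0 .$$

For a unit vector $z\perp w$, we have $z^T(\partial_iE)z=0$ and $z^TEz=1$. Therefore $Z=E^{-1}\partial_iE$ is not a scalar matrix. By simplicity, some $p$ conjugates $A_j^{-1}ZA_j$ form a basis of the matrices modulo scalars.

Consider a product

$$\Phi=E(z_p)W_p\cdots E(z_2)W_2\,E(z_1)W_1,$$

where each $W_j$ is the invertible product of a word with interior letters. Let $\sigma_j$ be the $i$th coordinate of $z_j$. At $z_1=\dots=z_p=x^*$,

$$\Phi^{-1}\frac{\partial\Phi}{\partial\sigma_j}=P_j^{-1}ZP_j,\qquad P_j=W_jE(x^*)W_{j-1}\cdots E(x^*)W_1 .$$

By Theorem 2, we can choose $W_1,\dots,W_p$ successively so that each $P_j$ is as close to $A_j$ as we wish. Then $\sigma\mapsto[\Phi]$ has an invertible derivative.

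Let $k$ be the total number of letters in $\Phi$. Let $y$ collect all coordinates of these letters other than $\sigma$. Both $\Phi$ and $\partial_\sigma\Phi$ are jointly continuous near the chosen word. The inverse function theorem with a continuous parameter gives boxes $S$ and $S'$, a nonempty relatively compact open set $U\subset\mathcal G$, and a constant $J$, such that for every $y\in S'$:

- the image of $S$ under $\sigma\mapsto[\Phi(\sigma,y)]$ contains $U$;
- the Jacobian of this map with respect to Haar measure is at most $J$.

The words in $S\times S'$ with a letter outside $F$ have measure at most $k\beta$. So for some $y\in S'$, the corresponding values of $\sigma$ have measure at most $k\beta/|S'|$. Let $T$ be the set of classes of invertible products of $k$ letters from $F$. We conclude that $U\setminus T$ has Haar measure at most $Jk\beta/|S'|$.

We now use the Steinhaus argument. There are a nonempty open set $U'\subset\mathcal G$ and a number $\nu>0$ such that $U\cap AU^{-1}$ has Haar measure at least $\nu$ for every $A\in U'$. Indeed, a small neighbourhood of any point of $UU$ will do. If $2Jk\beta/|S'|<\nu$, then $T\cap AT^{-1}\ne\emptyset$ for all $A\in U'$. Thus $U'\subset TT$. The set $U'$ does not depend on $F$.

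Finally, for each orthogonal $Q$, Theorem 2 gives a word with invertible product $W$ such that $[W^{-1}Q]\in U'$. This remains true when $Q$ moves slightly and each letter moves within a small ball. By compactness, finitely many such words serve all orthogonal matrices. Take $\beta$ smaller than the volume of each of the finitely many balls, so that the letters of $W$ can be chosen in $F$. Then $[Q]\in[W]TT$, which gives a word of bounded length with product $\lambda Q$. Taking norms gives $|\lambda|\le B^r$. ∎

**Theorem 4.** *Put $c=c_0\beta/2$. For every $\varepsilon>0$, the following holds for all large $n$. Remove any set of at most $cn$ samples, and let $Q$ be any orthogonal matrix. Then some word of at most $r$ distinct remaining samples has a product $W$ with $\|W-\lambda Q\|\le\varepsilon$ for some $|\lambda|\le B^r$.*

*Proof.* Suppose the statement fails for infinitely many $n$, with matrices $Q_n$. Let $\mu'_n$ give mass $1/n$ to each remaining sample. Along a subsequence, $Q_n\to Q$ and $\mu'_n\to\mu'$ weakly, where $\mu'\le\mu$ and $\mu'(X)\ge1-c$.

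The support $F$ of $\mu'$ satisfies $\mu(F)\ge1-c$. Hence $|X\setminus F|\le c/c_0<\beta$, and Theorem 3 gives a word in $F$ with product $\lambda Q$. The number of remaining samples in any neighbourhood of one of its letters tends to infinity along the subsequence. Replacing the letters by distinct nearby samples gives a product within $\varepsilon$ of $\lambda Q_n$ for large $n$. This is a contradiction. ∎

The constants $r$ and $c$ do not depend on $\varepsilon$. This independence is what allows the following construction.

**Theorem 5.** *For every real $\gamma>\Lambda(\eta)/d$ there is a constant $C$, independent of $n$, with the following property. For all large $n$ there is an order in which the product of any $t$ consecutive matrices of the periodic sequence has norm at most $Ce^{\gamma t}$. In particular, $\rho(G_\pi)\le e^{\gamma n}$.*

*Proof.* Choose $\delta>0$ so small that the continuous function $\ell=\log\max(|q|,\delta)$ satisfies $\int\ell\,d\mu<d\gamma$. Let $L\ge r/c$ be an integer, to be fixed below.

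For each $x$, let $Q_x$ cyclically permute an orthonormal basis whose first vector is parallel to $w(x)$. In this basis, $Q_xE(x)^L$ is a cyclic shift with weights $q(x)^L,1,\dots,1$. Therefore

$$\bigl(Q_xE(x)^L\bigr)^d=q(x)^L\,I.\tag{3}$$

A *block at $x$* is obtained from the left side of (3) by two replacements. Each of the $dL$ factors $E(x)$ is replaced by the matrix of a sample within distance $\varepsilon$ of $x$; we call these the *main samples*. Each factor $Q_x$ is replaced by the product of a word supplied by Theorem 4 for $Q_x$ and $\varepsilon$. We have $e^{L\ell(x)}\ge\delta^L$. So (3) and uniform continuity show that, for small enough $\varepsilon$, every block at every $x$ has norm at most

$$2B^{rd}e^{L\ell(x)}.\tag{4}$$

Partition $X$ into cells $X_1,\dots,X_K$ of diameter at most $\varepsilon$, on each of which $\ell$ varies by at most $1/L$. Choose $x^j\in X_j$, and let $n_j$ be the number of samples in $X_j$.

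First, for each $j$, extract $d\lfloor n_j/(dL)\rfloor$ words for $Q_{x^j}$, all disjoint from one another. They use at most $rn/L\le cn$ samples in total, so Theorem 4 applies at each extraction.

Next, divide the samples left in each cell into as many groups of $dL$ as possible. Complete each group to a block with $d$ of the words extracted for that cell. Every sample that belongs to no block is kept as a singleton. We call the blocks and singletons *pieces*. All but at most $rn/L+KdL$ samples are main samples.

Give each block the logarithm of (4) as its *cost*, and give each singleton the cost $\log B$. The cost of a piece bounds the logarithm of its norm. Write the total cost as $n\bar\gamma$. Then

$$\bar\gamma\le\frac1{dn}\sum_{s=1}^n\ell(x_s)+\frac{1+\log(2B^{rd})}{dL}+\Bigl(\frac rL+\frac{KdL}n\Bigr)\bigl(\log B+\|\ell\|_\infty\bigr).$$

The first term tends to $d^{-1}\int\ell\,d\mu<\gamma$, and $r$, $B$, $\ell$ do not depend on $L$. We can therefore fix $L$ so that $\bar\gamma\le\gamma$ for all large $n$.

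It remains to arrange the pieces. For each piece, subtract $\bar\gamma$ times its length from its cost. These numbers sum to zero, and their moduli are bounded by a constant $C_0$ independent of $n$. At each step, choose a remaining piece whose number has a nonpositive product with the current partial sum. All partial sums then lie in $[-C_0,C_0]$, also under periodic repetition.

Thus consecutive whole pieces of total length $t'$ have a product of norm at most $e^{\gamma t'+2C_0}$. Any run of consecutive samples consists of whole pieces and at most two fragments, each of length at most $d(L+r)$. The fragments affect only the constant $C$. ∎

For the worst order, we use connecting words in the manner of Feng [14]. We arrange that all alternative connections use the same samples.

**Theorem 6.** *We have $\displaystyle\liminf_{n\to\infty}\frac1n\log\max_\pi\rho(G_\pi)\ge\Lambda_+(\eta)$.*

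*Proof.* Rank-one idempotents span the space of $d\times d$ matrices, and they are all conjugate. So this space has a basis of the form $A_jPA_j^{-1}$, $1\le j\le d^2$.

By Theorem 2, choose words whose products approximate $P$, each $A_j$ and each $A_j^{-1}$. For any $j$, these same words can be concatenated to approximate

$$A_jPA_j^{-1}\prod_{i\ne j}(A_iA_i^{-1})=A_jPA_j^{-1}.$$

Let $k$ be their total number of letters, and put a small ball around each letter. A *connector* is a set of $k$ distinct samples, one for each ball. If the approximations are close and the balls small, every connector has $d^2$ arrangements whose products $R_j$ are uniformly close to the basis above. Hence there is $c_1\in(0,1)$, the same for all connectors, such that every matrix of norm 1 equals $\sum t_jR_j$ with $\sum|t_j|\le1/c_1$.

For any matrices $A$ and $A'$, some $R$ of norm 1 satisfies $\|ARA'\|=\|A\|\|A'\|$, and some $R$ of norm 1 satisfies $\operatorname{tr}(RA)=\|A\|$. Expanding these matrices in the $R_j$ gives

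$$\max_j\|AR_jA'\|\ge c_1\|A\|\|A'\|,\qquad \max_j|\operatorname{tr}(R_jA)|\ge c_1\|A\|.\tag{5}$$

Fix $L$. Since $\|E(x)^L\|=\|E(x)\|^L\ge1$, we can partition $X$ into $K$ small cells with the following property. The product of any $L$ matrices from one cell has norm at least half the product of their norms.

Reserve $p=\lfloor n/L\rfloor+KL$ disjoint connectors. Each ball contains a fixed positive fraction of the samples, so this is possible when $L$, and then $n$, is large. Divide the other samples into groups of $L$ from a common cell and fewer than $KL$ singletons. Add empty groups until there are exactly $p$ pieces.

Join the pieces successively with $p-1$ connectors, using the first inequality in (5). Close the cycle with the last connector, using the second. Every sample is used once, and

$$d\,\rho(G_\pi)\ge|\operatorname{tr}G_\pi|\ge\Bigl(\frac{c_1}{2B^k}\Bigr)^p\prod_{s=1}^n\|E(x_s)\| .$$

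Take logarithms, divide by $n$, and let $n\to\infty$ and then $L\to\infty$. ∎

We can now state the main result.

**Theorem 7.** *Assume (A1)–(A3), and fix a regular rate $\eta>2/h_{\max}$. Almost surely, for all sufficiently large $n$:*

*(1) some order diverges;*

*(2) if $\Lambda(\eta)<0$, some order converges;*

*(3) if $\Lambda(\eta)>0$, every order diverges.*

*If also $\eta<2/h_{\min}$, which is automatic when $\Lambda(\eta)<0$, then almost surely*

$$\lim_{n\to\infty}\frac1n\log\min_\pi\rho(G_\pi)=\frac{\Lambda(\eta)}d,\qquad \lim_{n\to\infty}\frac1n\log\max_\pi\rho(G_\pi)=\Lambda_+(\eta).\tag{6}$$

*Proof.* We have $|q|>1$ on an open set, so $\Lambda_+>0$. If $\eta\ge2/h_{\min}$, then $|q|\ge1$ everywhere. In that case $\Lambda=\Lambda_+>0$, and every order diverges by Theorem 1. Otherwise Theorems 1, 5 and 6 give (6), and the three assertions follow. ∎

**Remark 3.** When $\Lambda<0$, take $\gamma\in(\Lambda/d,0)$ in Theorem 5. The order depends only on the inputs. The weights approach the limit cycle at the rate $e^{\gamma t}$ in the number $t$ of corrections. Since $\|w\|\le1$, at all times they satisfy

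$$\|v\|\le C\|v_0\|+\frac{C\eta\max_s|Y_s|}{1-e^\gamma},$$

with $C$ independent of $n$. Thus no growing excursion is hidden inside a cycle. The best exponent $\Lambda/d$ depends only on $\eta$, $d$ and the law of $h$. It does not involve the condition number of $\int ww^Td\mu$, although $C$ and the required $n$ may.

**Remark 4.** The order in which the samples were drawn does not achieve the norm bounds of Theorem 5 when $\Lambda$ is finite. Furstenberg's theorem [15] applies to independent, identically distributed invertible matrices for which $\log\|E^{\pm1}\|$ are integrable. If the group generated by their support is strongly irreducible and has noncompact closure modulo scalars, the top Lyapunov exponent strictly exceeds $d^{-1}\mathbb E\log|\det E|$. Theorem 2 verifies these hypotheses for regular rates satisfying (2). In the drawn order, therefore, $n^{-1}\log\|G_\pi\|$ tends almost surely to a limit larger than $\Lambda/d$.

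**Remark 5.** The set of usable rates need not be an interval. In Remark 2, give the corner probability $0.8$ and the centre probability $0.2$, and then mix in a sufficiently small positive proportion of uniform inputs. Then $\Lambda(3)>0$ and $\Lambda(4)=-\infty$. On large training sets, every order diverges at $\eta=3$, while some order converges at $\eta=4$.

## 3 The Limit of the Learning Rate for Triangular Membership Functions

Give each input $m\ge2$ equally spaced knots, including the endpoints, with triangular membership functions. Take the product as the &-operation, and let $\mu$ be uniform. Then $d=m^N$, and (A1)–(A3) hold for independent inputs. The function $h$ is a nonconstant polynomial on each grid cell, so every rate is regular.

Here $h_{\max}=1$, and on large training sets the bound of [4] tends to $\eta<2$ for every $N$. The law of $h$ is that of

$$\prod_{i=1}^N\frac{1+t_i^2}2,$$

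with the $t_i$ independent and uniform on $[0,1]$. Put

$$\varphi(\theta)=\int_0^1\Bigl(\frac{1+t^2}2\Bigr)^\theta dt,\qquad \kappa(\theta)=-\frac{\varphi'(\theta)}{\varphi(\theta)},\qquad \kappa_*=\kappa(1/2).$$

The function $\kappa$ is strictly decreasing. Numerically, $\kappa_*\approx0.4056$ and $e^{\kappa_*}\approx1.500$.

**Theorem 8.** *For this network and input distribution, the following hold.*

*(1) If $N=1$, there is $\eta_*\approx3.14$ such that $\Lambda<0$ on $(0,\eta_*)$ and $\Lambda>0$ on $(\eta_*,\infty)$.*

*(2) For every $\varepsilon>0$ and all large $N$, we have $\Lambda(\eta)<0$ for $0<\eta\le e^{(\kappa_*-\varepsilon)N}$ and $\Lambda(\eta)>0$ for $\eta\ge e^{(\kappa_*+\varepsilon)N}$.*

*Proof.* (1) For $\eta\le2$, we have $|q|<1$ almost everywhere. For $\eta>2$, put $k=\sqrt{1-2/\eta}$. Then $|q|=\eta h-1=\frac\eta2(t^2+k^2)$ increases strictly with $\eta$, and integration gives

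$$\Lambda(\eta)=\log(\eta-1)-2+2k\arctan(1/k).$$

This changes sign between $3.13$ and $3.14$.

(2) Let $\psi(y)=\log|1-e^y|$. It is negative for $y<\log2$ and positive for $y>\log2$. Integration by parts and Euler's principal value integral give, for $0<\theta<1$,

$$\int_{\mathbb R}\psi(y)e^{-\theta y}dy=\frac1\theta\,\mathrm{p.v.}\!\int_0^\infty\frac{z^{-\theta}}{z-1}\,dz=\frac\pi\theta\cot\pi\theta .\tag{7}$$

The left side is $+\infty$ at $\theta=0$ and $-\infty$ at $\theta=1$. So on $[0,1]$ it changes sign exactly at $\theta=1/2$.

Write $\xi_i=\log\frac{1+t_i^2}{2}$ and $S=\log\eta+\sum_i\xi_i$. Let $\mathbb E_\theta$ denote expectation after the law of each $\xi_i$ is multiplied by $e^{\theta\xi_i}/\varphi(\theta)$. Under this law, $\xi_i$ has mean $-\kappa(\theta)$ and variance $\sigma_\theta^2>0$, and

$$\Lambda(\eta)=\eta^\theta\varphi(\theta)^N\,\mathbb E_\theta\bigl[\psi(S)e^{-\theta S}\bigr].\tag{8}$$

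The local limit theorem for densities [16, Section XV.5] states that the density $p_\theta$ of $S$ satisfies

$$\sup_y\Bigl|\sigma_\theta\sqrt{2\pi N}\,p_\theta(y)-\exp\Bigl(-\frac{(y-\mathbb E_\theta S)^2}{2N\sigma_\theta^2}\Bigr)\Bigr|\to0.\tag{9}$$

Its Fourier proof applies uniformly in $\theta\in[0,1]$, for the following reasons. The $\xi_i$ are bounded, and their variances are bounded below. Their characteristic functions $\varphi(\theta+i\tau)/\varphi(\theta)$ are jointly continuous and have modulus less than 1 for $\tau\neq0$. They are uniformly $O(|\tau|^{-1/2})$, because the phase $\log(1+t^2)$ has only one stationary point, which is nondegenerate.

Suppose first that $\log\eta=N\kappa(\theta)$ for some $\theta\in[0,1]$. Then $\mathbb E_\theta S=0$. By (8), $\Lambda$ has the sign of

$$\int\psi(y)e^{-\theta y}\,\sigma_\theta\sqrt{2\pi N}\,p_\theta(y)\,dy.\tag{10}$$

By (9), the factor $\sigma_\theta\sqrt{2\pi N}\,p_\theta(y)$ is uniformly bounded and tends to 1 for each $y$. Suppose the assertion failed for arbitrarily large $N$ in this range. We could then pass to a subsequence with $\theta\to\theta_0\ne1/2$.

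If $\theta_0<1/2$, which corresponds to the larger rates, apply dominated convergence on $y<\log2$ and Fatou's lemma on $y>\log 2$. By (7), the lower limit of (10) is positive. If $\theta_0>1/2$, exchange the roles of the two half-lines. The upper limit of (10) is then negative. Both cases contradict the supposed failure.

Next let $\log\eta>N\kappa(0)$, and take $\theta=0$. Then $S\ge1$ with probability at least $1/2-o(1)$, and on this event $\psi(S)\ge\psi(1)>0$. The negative part of $\psi$ is integrable, so by (9) it contributes $O(N^{-1/2})$. Thus $\Lambda>0$.

Finally let $\log\eta<N\kappa(1)$, and take $\theta=1$. Then $S<0$ with tilted probability at least $1/2-o(1)$, and on this event $\psi(S)e^{-S}\le-1$. The positive part of $\psi(y)e^{-y}$ is integrable and contributes $O(N^{-1/2})$. Thus $\Lambda<0$. ∎

**Remark 6.** This range is also exponentially larger than the range of mean-square stability under independent sampling. The map $\Sigma\mapsto\int E\Sigma E\,d\mu$ is self-adjoint for the trace inner product. Its Rayleigh quotient at $I$ is $1+(\eta^2\,\mathbb Eh^2-2\eta\,\mathbb Eh)/d$. Mean-square stability therefore requires

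$$\eta<\frac{2\,\mathbb Eh}{\mathbb Eh^2}=2\Bigl(\frac{10}7\Bigr)^N,$$

and $\log(10/7)=\int_1^2\kappa(\theta)\,d\theta<\kappa_*$.

## 4 Conclusion

For a fixed generalized fuzzy CMAC and large random training sets satisfying (A1)–(A3), the convergence condition of [4] cannot be relaxed if it must hold in every order. If the order may be chosen, then at regular rates the maximum of $|1-\eta h|$ can be replaced by its geometric mean, and no order converges when that mean exceeds 1. For triangular membership functions, the product operation and uniform inputs, the gain is exponential in the number of inputs.

The results concern convergence to a limit cycle at a fixed rate, and they do not bound its distance from the least square solution. They do not decide whether a convergent order exists when $\Lambda=0$, and they do not cover irregular rates. The proof also gives no explicit size for the training set. It would be interesting to know whether a number of samples polynomial in the number of weights is enough.
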